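\documentclass[aps,prx,twocolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\poly}{\mathrm{poly}}

\begin{document}

\title{Learning gapped phases with finite Markov length\\ from local statistics and a few samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Local indistinguishability has been proposed as a reason why nontrivial mixed-state phases cannot be learned. We determine its cost for data that come from gapped systems. Take any ground state of a local Hamiltonian with at most $M$ levels below an inverse-polynomial gap, apply any low-depth channel, and measure every site. If the outcome distribution has finite Markov length, then a sampler with error $\epsilon$ can be learned from local statistics together with $O(M/\epsilon^2)$ whole samples. One whole sample suffices when $M=1$, and this case includes the loop ensemble of the toric code in a fixed logical sector. The sample count is optimal in the worst case. On a lattice of any fixed dimension the running time is polynomial in $M$ and quasi-polynomial in the system size. We also prove two limitations in two dimensions. Unless $\mathsf{NP}=\mathsf{RP}$, a polynomial-time learner needs a whole sample even for local Gibbs states with a single sector. Under the decisional Diffie--Hellman assumption, there are distributions with zero Markov length whose samplers are learnable in polynomial time, while every efficiently trained likelihood model has average excess loss at least $\log 2-o(1)$.
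\end{abstract}

\maketitle

\emph{Introduction.--} Generative models are routinely trained on snapshots of many-body systems. For the sampler that results, the natural standard of success is global: its output should be close to the data in total variation, so that every observable is reproduced, including the nonlocal ones that define topological order. Which physical properties of the data make this possible?

The theory of mixed-state phases suggests two candidates \cite{SangHsieh,Sang25}. One is the decay length of conditional mutual information (CMI), called the Markov length. The other is local indistinguishability (LI), the existence of distinct states with the same local marginals. Kumar, Zou, Negari, Melko and Hsieh \cite{Kumar} proved that LI states cannot be learned from local statistical queries (SQ), and observed that autoregressive networks miss their global charges. Their argument applies equally to strong-to-weak symmetry breaking, where the Markov length is infinite, and to topological order, where it is finite. It leaves open whether topological phases are hard in themselves or only for such learners.

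Here we show that, for data from gapped systems, finite Markov length is enough for learning in quasi-polynomial time, in every dimension and whatever the topological order. The data may come from any ground state of a local Hamiltonian with $M\le\poly(n)$ levels below an inverse-polynomial gap, followed by any low-depth noise. The learner knows neither the Hamiltonian nor the noise. Besides local statistics it keeps $O(M/\epsilon^2)$ whole samples, or a single one if $M=1$, and it outputs a sampler with error $\epsilon$. This number is optimal. For these distributions, the price of LI is that of estimating a distribution on $M$ points.

The algorithm is a familiar one: learn to fill in a masked block from its surroundings, then repeatedly resample blocks, starting from a data point. The difficulty is to prove that this dynamics equilibrates, because the Hamiltonian may be frustrated and its ground states may have arbitrary signs and amplitude ratios. We do so by using a long run of the classical dynamics to define a quantum measurement. An entropy argument shows that this measurement adds almost no energy. By detailed balance, the states it leaves behind have exactly the distributions that the dynamics produces.

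Two further theorems show where hardness survives. First, there are two-dimensional local Gibbs states with one sector and no long-range correlations that are $\mathsf{NP}$-hard to learn from local SQ, although one whole sample makes them easy. Second, under a standard cryptographic assumption, the $\log 2$ plateau seen in Ref.~\cite{Kumar} is unavoidable for \emph{every} efficiently trained likelihood model on a certain family with zero Markov length. That family also has an efficiently learnable sampler.

Several earlier works are close to ours. The positive results of Refs.~\cite{Yang,Kumar} build a distribution from its marginals. They need CMI to decay also after part of the system is traced out, and they do not cover a topological state in a fixed logical sector. Refs.~\cite{LandauLiu,KKR} learn shallow-circuit states and other states that can be grown from their marginals. Hu \emph{et al.}~\cite{Hu} learn mixed states in the trivial phase and ask about topological phases. We answer that question for classical distributions with a gapped source.

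Masked prediction and initialization at the data go back to Refs.~\cite{Besag,Hinton}. Koehler, Lee and Vuong \cite{KLV} proved that they succeed when the resampling dynamics has few slow modes; see also Ref.~\cite{HMRW}. Our hypothesis concerns the physical Hamiltonian instead. Bravyi, Gosset and Liu \cite{BGL} derive mixing from a Hamiltonian gap when the ground state is unique and its amplitude ratios are bounded. Ref.~\cite{BCGL} removes the bound, but its dynamics uses the Hamiltonian and the signs of the amplitudes, which the data do not reveal. Our proof needs none of these.

\emph{Learning setup.--} The target $p$ is a distribution on $n$ sites with $q$ states each. Logarithms are natural. An $\ell$-local SQ returns $\E_p\phi$ to within a tolerance $\tau$, for a chosen function $\phi$ of at most $\ell$ sites with values in $[-1,1]$. In addition we give the learner $m$ \emph{whole samples}, which it may store and use freely. The queries can be answered from further samples, which are seen only through local averages. The output is a classical sampler whose law $\hat p$, with the training data held fixed, should be close to $p$.

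We say that $p$ has Markov length $\xi$ if
\begin{equation}\label{eq:markov}
I(A:C|B)\le \poly(n)\,e^{-\mathrm{dist}(A,C)/\xi}
\end{equation}
whenever $A$ is a small ball, $AB$ is a concentric ball and $C$ is the rest of the lattice. No other partitions will be needed.

A \emph{source} for $p$ consists of a Hamiltonian $H=\sum_{a=1}^J h_a$ and a state $\rho$ whose computational-basis outcomes have law $p$. Unmeasured degrees of freedom are allowed. Each term has norm at most one and changes measured sites only within a block $A_a$. We write $E_0$ for the ground energy, assume at most $M$ levels below $E_0+\Delta$, and let $\delta$ bound the excess energy $\tr\rho H-E_0$.

\emph{Easiness of learning from masked prediction.--} Suppose that for each block we have a predictor for $x_{A_a}$ given the other sites, with average $\ell_1$ error $\eta$. The sampler picks one of the $m$ stored samples at random. It then takes $T$ steps, each of which redraws a uniformly random block using its predictor. Our main result, Theorem~\ref{thm:main}, states that
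\begin{equation}\label{eq:main}
\begin{split}
\E\|\hat p-p\|_1\le{}& \sqrt{\frac{M-1}{m}}+T\eta\\
&+5\left(\frac{\delta+2J\sqrt{n\log q/T}}{\Delta}\right)^{1/2}.
\end{split}
\end{equation}
The expectation is over the stored samples. The first term is the usual error for estimating a distribution on $M$ points, and it vanishes when $M=1$. The last term is small after polynomially many steps if $J/\Delta\le\poly(n)$ and $\delta\ll\Delta$.

Equation~\eqref{eq:main} holds for any predictor and involves no geometry. It reduces learning such a distribution to a supervised problem. The Markov length enters only in solving that problem. By Eq.~\eqref{eq:markov}, a buffer of width $O(\xi\log n)$ predicts a block with inverse-polynomial error, and the predictor can be tabulated from local SQ. In $D$ dimensions, with constant $\xi$ and block size, this takes time $\exp[O(\log^D n)]$. The time is polynomial if the CMI vanishes beyond a constant distance.

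\emph{Resampling as a gentle measurement.--} Let $\mu_x$ be the law of the exact dynamics after $T$ steps from $x$. The operators
\begin{equation}\label{eq:kraus}
F_y=\sum_x\sqrt{\mu_x(y)}\,|x\rangle\langle x|
\end{equation}
define a measurement with outcome $y$. We apply it to $\rho$, in the proof only.

The endpoint of the dynamics may remember global information about the starting point, such as its logical sector. However, it retains almost no information about one block once all other sites are given. On average over blocks that information is at most $n\log q/T$. It follows that $F_y$ nearly commutes with the terms of $H$ in the state $\rho$, so the measurement adds little energy. The state $\rho_y$ left behind therefore lies mostly in the $M$ lowest levels.

Detailed balance gives $p(x)\mu_x(y)=p(y)\mu_y(x)$. Thus $y$ is distributed as a data point, and the outcome distribution of $\rho_y$ is $\mu_y$. In other words, \emph{the dynamics started at a typical data point approximately samples some state in the span of the $M$ lowest levels}. If $M=1$ there is only one such state. In general their distributions all lie below one measure of mass $M$, which gives the first term of Eq.~\eqref{eq:main}.

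\emph{Learnable phases.--} A low-depth channel can be dilated to a low-depth unitary acting on ancillas. Conjugating a local Hamiltonian by this unitary, with an energy penalty for each ancilla, gives a local source for the output with the same $M$ (Appendix~\ref{app:local}). The channel need not be reversible. Hence, once a distribution has a gapped local source, every distribution of finite Markov length that is obtained from it by a low-depth channel is learnable. This includes all classical states in its phase, as defined in Refs.~\cite{Sang25,Kumar}.

Consider a CSS code with bounded-weight checks and a bounded number of checks per qubit. Its $Z$-basis distribution in a fixed logical sector is obtained by applying random $X$ checks to one bit string. This is a constant-depth channel acting on a product state, so $M=1$, however many logical qubits the code has. Toric codes in any dimension and CSS fracton codes are examples. The same is true of a random gauge transformation of a fixed flat connection for a finite gauge group.

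In particular, the noisy surface-code ensemble of Ref.~\cite{Kumar} with fixed logical value is learned from one whole sample, at every noise rate at which its Markov length is finite. The learner never finds the logical operator. The stored sample carries its value, and the local updates preserve it. Exact solvability plays no role, and the theorem applies equally to perturbed or frustrated Hamiltonians whose outcome distributions satisfy Eq.~\eqref{eq:markov}.

\emph{The number of whole samples.--} Both hypotheses are needed (Theorem~\ref{thm:opt}). The code states of a CSS code with $M$ logical basis states realize every distribution on $M$ points, with identical local marginals. Local SQ learners therefore need $\Omega(M/\epsilon^2)$ whole samples. On bounded-degree graphs this number can be $2^{\Omega(n)}$ even when the mutual information and the CMI vanish between all nonadjacent regions. On the other hand, the hidden parity distributions of Ref.~\cite{Kumar} have $M=1$ and long-range CMI, and they need $\Omega(n)$ whole samples. Counting whole samples thus separates strong-to-weak symmetry breaking from topological order, which the local SQ model treats alike.

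\emph{Hardness with a single sector.--} One might expect the stored sample to be useful only for choosing among LI sectors. It can also be computationally indispensable. We construct a two-dimensional $S_3$ gauge model, with a bounded number of layers, whose flat configurations form one gauge orbit. That orbit encodes the unique satisfying assignment of a Boolean circuit.

The uniform distribution on flat configurations is a zero-temperature local Gibbs state. It has no correlations and no CMI beyond a constant distance, and it is the maximum-entropy distribution with its local marginals. Yet its marginals on up to $n^{c}$ sites, for any fixed $c<1/2$, can be sampled without knowing the assignment. A polynomial-time local SQ learner would therefore imply $\mathsf{NP}=\mathsf{RP}$ (Theorem~\ref{thm:np}). With one whole sample the distribution is learned in polynomial time.

\emph{Hardness of learning the likelihood.--} Our learner outputs a sampler, whereas an autoregressive network also evaluates probabilities. The difference can be essential. Assuming decisional Diffie--Hellman, we construct pairs $p_0,p_1$ on a two-dimensional cylinder with disjoint supports and zero Markov length. Each has a source with $M=1$ and inverse-polynomial gap, so each is learned in polynomial time from one whole sample.

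Let $b$ be a random bit and $\mathcal N$ any efficient channel. Any polynomial-time algorithm that is trained on $\mathcal N(p_b)$ and outputs a likelihood model $\hat q$ satisfies
\begin{equation}\label{eq:plateau}
\E\, D_{KL}\big(\mathcal N(p_b)\,\|\,\hat q\big)\ge I(b:y)-o(1),
\end{equation}
where $y\sim\mathcal N(p_b)$ (Theorem~\ref{thm:ddh}). The excess loss is at least the logical information that survives the channel. Ref.~\cite{Kumar} obtained such a relation for the surface code by assuming that training is a local SQ algorithm. For our family it holds for all architectures, orderings and efficient training methods. The family contains a clock with long-range correlations, and we do not know of an example with a gapped local source.

\emph{Discussions.--} For data from gapped systems with few ground states and finite Markov length, topological order does not obstruct learning a sampler. A failure of likelihood training on such data can still be a useful probe of the phase, but it reflects the choice of model. Equation~\eqref{eq:main} suggests a direct experiment: train the same networks on masked blocks and generate by resampling from the data.

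Our results concern outcome distributions and do not reconstruct the quantum state. Finite Markov length is an assumption on the outcomes, and a gap does not imply it. The number of resampling steps that we prove sufficient is a large polynomial and is probably far from optimal. It would be interesting to know whether likelihoods are always learnable in quasi-polynomial time when the source is local, has constant gap and has finite Markov length.

\onecolumngrid
\appendix

\section{Mixing from typical samples}

Let $\Sigma$ be an alphabet of size $q$, and fix blocks $A_1,\dots,A_J\subseteq[n]$. Repeated blocks are allowed.

\begin{definition}
A distribution $p$ on $\Sigma^n$ has an $(M,\Delta,\delta)$ source on these blocks if there are a finite-dimensional space $\mathcal H'$, a Hamiltonian $H=\sum_{a=1}^Jh_a$ and a state $\rho$ on $(\mathbb C^q)^{\otimes n}\otimes\mathcal H'$ such that:
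\begin{enumerate}
\item[(i)] each $h_a$ is Hermitian, $\|h_a\|\le1$, and $\langle x|h_a|x'\rangle=0$ unless $x$ and $x'$ agree outside $A_a$;
\item[(ii)] $H$ has at most $M$ eigenvalues below $E_0+\Delta$, counted with multiplicity, where $E_0$ is the lowest one;
\item[(iii)] $\tr\rho H\le E_0+\delta$ and $p(x)=\tr\rho\,(|x\rangle\langle x|\otimes 1)$.
\end{enumerate}
\end{definition}

Condition (i) allows a term to depend diagonally on sites outside its block, so long-range diagonal interactions are included.

Let $K$ be the Markov kernel that picks $a$ uniformly and redraws $x_{A_a}$ from $p(\cdot|x_{A_a^c})$. Conditional laws on null events are taken to be uniform. Then $p(x)K(x,y)=p(y)K(y,x)$, and the same holds for every power of $K$. Given predictors $R_a(\cdot|x_{A_a^c})$, define $\hat K$ in the same way, and put
\begin{equation}
\eta=\frac1J\sum_a\E_{x\sim p}\big\|R_a(\cdot|x_{A_a^c})-p(\cdot|x_{A_a^c})\big\|_1 .
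\end{equation}

\begin{theorem}\label{thm:main}
Let $p$ have an $(M,\Delta,\delta)$ source. Fix predictors and integers $m,T\ge1$. Let $y_1,\dots,y_m$ be independent samples of $p$, and let $\hat p=\frac1m\sum_i\hat K^T(y_i,\cdot)$. Then Eq.~\eqref{eq:main} holds.
\end{theorem}

We write $\mu_x=K^T(x,\cdot)$. Let $X^0,X^1,\dots$ be the chain $K$ started from $X^0\sim p$, and define
\begin{equation}
\kappa_a(t)=I\big(X^0_{A_a}:X^t\,\big|\,X^0_{A_a^c}\big).
\end{equation}
The first lemma is a telescoping argument in the style of the entropy method for random walks \cite{BDKY}; see also Ref.~\cite{LMRRW}. It does not use the source.

\begin{lemma}\label{lem:info}
$\frac1J\sum_a\kappa_a(T)\le n\log q/T$.
\end{lemma}

\begin{proof}
Put $I_t=I(X^0:X^t)$. The block used in the first step is independent of $X^0$, so conditioning on it cannot decrease $I(X^0:X^{t+1})$. Given that this block is $A_a$, the variables $X^0\to X^1_{A_a^c}\to X^{t+1}$ form a Markov chain, and $(X^1,X^{t+1})$ has the law of $(X^0,X^t)$. Data processing and the chain rule give
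\begin{equation}
I_{t+1}\le\frac1J\sum_aI\big(X^0_{A_a^c}:X^t\big)=I_t-\frac1J\sum_a\kappa_a(t).
\end{equation}
Summing over $t<T$ shows that $\sum_{t<T}\frac1J\sum_a\kappa_a(t)\le I_0\le n\log q$. Each $\kappa_a(t)$ is nonincreasing in $t$, again by data processing, and the claim follows.
\end{proof}

The operators $F_y$ of Eq.~\eqref{eq:kraus} are Hermitian and satisfy $\sum_yF_y^2=1$. They act trivially on $\mathcal H'$.

\begin{lemma}\label{lem:energy}
$\sum_y\tr(HF_y\rho F_y)-\tr H\rho\le2J\sqrt{n\log q/T}$.
\end{lemma}

\begin{proof}
Fix $a$ and a purification $\psi$ of $\rho$. Let $\bar\mu_x$ be the law of $X^T$ given $X^0_{A_a^c}=x_{A_a^c}$, and set
\begin{equation}
G_y=\sum_x\sqrt{\bar\mu_x(y)}\,|x\rangle\langle x|,\qquad D_y=F_y-G_y .
\end{equation}
The diagonal entries of $G_y$ depend only on $x_{A_a^c}$, so $[h_a,G_y]=0$ by (i). Write $D_y(x)$ for the diagonal entries of $D_y$. For probability vectors $u,v$ one has $\sum_y(\sqrt{u_y}-\sqrt{v_y})^2\le D_{KL}(u\|v)$. Hence
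\begin{equation}\label{eq:hell}
\sum_y\|D_y\psi\|^2=\E_{x\sim p}\sum_yD_y(x)^2\le\E_{x\sim p}D_{KL}(\mu_x\|\bar\mu_x)=\kappa_a(T).
\end{equation}
Since $\sum_yF_y^2=1$, the change in the expectation of $h_a$ is
\begin{equation}
\sum_y\langle\psi|F_y[h_a,F_y]|\psi\rangle
=\sum_y\langle\psi|F_y[h_a,D_y]|\psi\rangle
=\sum_y\langle F_y\psi|h_aD_y\psi\rangle-\Big\langle\sum_yD_yF_y\psi\,\Big|\,h_a\psi\Big\rangle .
\end{equation}
By Cauchy--Schwarz and Eq.~\eqref{eq:hell}, the first term has modulus at most $\sqrt{\kappa_a(T)}$. In the second term, $\sum_yD_yF_y$ is diagonal, and its entry at $x$ has modulus at most $(\sum_yD_y(x)^2)^{1/2}$. So that term is also at most $\sqrt{\kappa_a(T)}$ in modulus. Summing over $a$, and using Lemma~\ref{lem:info} with concavity of the square root, proves the bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: the states after the measurement.} By detailed balance,
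\begin{equation}
\tr\big(|x\rangle\langle x|\,F_y\rho F_y\big)=p(x)\mu_x(y)=p(y)\mu_y(x).
\end{equation}
Thus the outcome $y$ has probability $p(y)$, and the state $\rho_y=F_y\rho F_y/p(y)$ has outcome distribution $\mu_y$. Let $P$ project onto energies below $E_0+\Delta$. Put $w_y=\tr(1-P)\rho_y$ and $w=\E_{y\sim p}w_y$. Since $H-E_0\ge\Delta(1-P)$, Lemma~\ref{lem:energy} gives
\begin{equation}\label{eq:w}
w\le\frac{\delta+2J\sqrt{n\log q/T}}{\Delta}.
\end{equation}

\emph{Step 2: a common upper bound.} Define $\tilde\mu_y(x)=\tr(|x\rangle\langle x|P\rho_yP)$ and $\nu(x)=\tr(|x\rangle\langle x|P)$. Since $P\rho_yP\le P$, we have $0\le\tilde\mu_y\le\nu$, and $\sum_x\nu(x)\le M$. Moreover
\begin{equation}
\rho_y-P\rho_yP=(1-P)\rho_y+P\rho_y(1-P),
\end{equation}
and each term on the right has trace norm at most $\sqrt{w_y}$ by H\"older's inequality. This is the gentle measurement lemma \cite{Winter}. It gives $\E_y\|\mu_y-\tilde\mu_y\|_1\le2\sqrt w$.

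\emph{Step 3: averaging over the stored samples.} Let $\tilde p=\E_y\tilde\mu_y$, which has total mass $1-w$. Stationarity gives $\E_y\mu_y=p$, so $\|p-\tilde p\|_1\le2\sqrt w$. The variable $\tilde\mu_y(x)$ lies in $[0,\nu(x)]$, so its variance is at most $\tilde p(x)(\nu(x)-\tilde p(x))$. By Cauchy--Schwarz,
\begin{equation}
\E\Big\|\frac1m\sum_i\tilde\mu_{y_i}-\tilde p\Big\|_1
\le\sum_x\sqrt{\frac{\tilde p(x)(\nu(x)-\tilde p(x))}{m}}
\le\sqrt{\frac{M-1+w}{m}}\le\sqrt{\frac{M-1}{m}}+\sqrt w .
\end{equation}
The triangle inequality now yields
\begin{equation}\label{eq:exact}
\E\Big\|\frac1m\sum_i\mu_{y_i}-p\Big\|_1\le\sqrt{\frac{M-1}{m}}+5\sqrt w .
\end{equation}

\emph{Step 4: imperfect predictors.} As in Ref.~\cite{KLV}, we compare the two kernels along the stationary chain. We have $\hat K^T-K^T=\sum_{t<T}K^t(\hat K-K)\hat K^{T-1-t}$, and a Markov kernel does not increase $\ell_1$ norms. Since $pK^t=p$,
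\begin{equation}
\E_{y\sim p}\|\hat K^T(y,\cdot)-\mu_y\|_1\le T\,\E_{x\sim p}\|\hat K(x,\cdot)-K(x,\cdot)\|_1\le T\eta .
\end{equation}
Together with Eqs.~\eqref{eq:w} and \eqref{eq:exact}, this proves Eq.~\eqref{eq:main}.
\end{proof}

\section{Learning finite Markov length states}\label{app:local}

\subsection{Arbitrary geometry}

\begin{corollary}\label{cor:sq}
Let $0<\epsilon<1$, and let $p$ have an $(M,\Delta,\delta)$ source with $\delta\le\Delta\epsilon^2/200$. Put
\begin{equation}
T=\Big\lceil\Big(\frac{400J}{\Delta\epsilon^2}\Big)^2n\log q\Big\rceil,\qquad
m=\max\Big\{1,\Big\lceil\frac{16(M-1)}{\epsilon^2}\Big\rceil\Big\}.
\end{equation}
Suppose the learner knows partitions $[n]=A_aB_aC_a$ with $|A_aB_a|\le v$ and $I(A_a:C_a|B_a)\le\epsilon^2/(128T^2)$. Then $m$ whole samples and $Jq^v$ queries, each $v$-local with tolerance $q^{-v}\epsilon/(16T)$, suffice to construct a sampler with $\E\|\hat p-p\|_1\le\epsilon$. Training and sampling take time $\poly(n,J,T,m,q^v)$.
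\end{corollary}

\begin{proof}
Fix a block and drop the index $a$. Query the indicator of each pattern on $AB$ before drawing the whole samples, and replace negative answers by zero. This gives $u_{AB}\ge0$ with $\|u_{AB}-p_{AB}\|_1\le\epsilon/(16T)$. Use the predictor $u(\cdot|x_B)$, taken to be uniform if $u_B(x_B)=0$. Its distance from $p(\cdot|x_B)$, averaged over $p$, is
\begin{equation}
\|p_{AB}-p_Bu_{A|B}\|_1\le\|p_{AB}-u_{AB}\|_1+\|u_B-p_B\|_1\le\frac{\epsilon}{8T}.
\end{equation}
By the inequalities of Pinsker and Jensen, $\E\|p(\cdot|x_B)-p(\cdot|x_{BC})\|_1\le\sqrt{2I(A:C|B)}\le\epsilon/(8T)$. Hence $T\eta\le\epsilon/4$. The first term of Eq.~\eqref{eq:main} is at most $\epsilon/4$, and the last is at most $5\sqrt{\epsilon^2/100}=\epsilon/2$.
\end{proof}

\subsection{Lattices and low-depth channels}

\begin{theorem}\label{thm:lattice}
Fix $q$ and $D$. On a $D$-dimensional lattice with $n$ sites, let $H$ be a sum of $\poly(n)$ terms of norm at most one, each supported in a ball of radius $R\ge1$. Suppose $H$ has at most $M$ levels below $E_0+\Delta$, where $\Delta\le1$, and let $\tr\rho H\le E_0+\Delta\epsilon^2/200$. Let $\mathcal N$ be a circuit of $\poly(n)$ local channels whose light cones have radius at most $R$. Let $p$ be the distribution obtained by measuring one $q$-level system at each site of $\mathcal N(\rho)$. Suppose $p$ satisfies Eq.~\eqref{eq:markov} for balls $A$ of radius $2R$.

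Then a learner that knows only the lattice and bounds on these parameters constructs a sampler with $\E\|\hat p-p\|_1\le\epsilon$. It uses $\max\{1,\lceil16(M-1)/\epsilon^2\rceil\}$ whole samples, and queries on balls of
\begin{equation}
v=O\Big(\big(R+\xi\log\tfrac{n}{\Delta\epsilon}\big)^D\Big)
\end{equation}
sites. The running time and the inverse tolerance are at most $\poly(n,M,1/\Delta,1/\epsilon)\,e^{O(v)}$. If the CMI vanishes beyond a distance $r$, one can take $v=O((R+r)^D)$.
\end{theorem}

\begin{proof}
Dilate each gate of $\mathcal N$ to a unitary, using a fresh ancilla in the state $|0\rangle$ placed at that gate. Let $U$ be the resulting circuit, and define
\begin{equation}
H'=U\Big(H+\sum_{\text{ancillas}}\big(1-|0\rangle\langle0|\big)\Big)U^\dagger,\qquad
\rho'=U\big(\rho\otimes|0\cdots0\rangle\langle0\cdots0|\big)U^\dagger .
\end{equation}
Exciting an ancilla costs energy $1\ge\Delta$. So $H'$ has the same levels below $E_0+\Delta$ as $H$, and $\rho'$ has the same energy as $\rho$. Measuring $\rho'$ gives $p$.

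Each term of $H'$ is supported in a ball of radius $2R$. Group the terms according to the center of this ball, and divide $H'$ by a polynomial upper bound on the number of terms. The result is a source whose blocks are the $n$ balls of radius $2R$. Its gap and excess energy have been divided by the same polynomial. By Eq.~\eqref{eq:markov}, buffers of width $O(1+\xi\log\frac{n}{\Delta\epsilon})$ meet the hypothesis of Corollary~\ref{cor:sq}.
\end{proof}

A product state is the unique ground state of a sum of on-site projectors, with $\Delta=1$. So every output of a low-depth classical or quantum channel acting on a product state has $M=1$.

\section{Lower bounds on the number of whole samples}

Consider a CSS code with check matrices $H_X,H_Z$, with $k\ge1$ logical qubits and distance $d$. Its check Hamiltonian has $M=2^k$ ground states and constant gap. The logical basis states $|s\rangle$ correspond to the cosets of the row space of $H_X$ in $\ker H_Z$. For a distribution $\pi$ on these cosets, let $p_\pi$ be the outcome distribution of $\sum_s\sqrt{\pi(s)}|s\rangle$.

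\begin{theorem}\label{thm:opt}
There is an absolute constant $c>0$ for which the following hold.

(1) Every $p_\pi$ has $I(A:C|B)=0$ for all partitions in which $|A|<d$ and no check meets both $A$ and $C$. For $\epsilon\le c$, a learner that achieves expected error $\epsilon$ for all $\pi$ needs $cM/\epsilon^2$ whole samples, even with unlimited exact queries on fewer than $d$ sites.

(2) There are such families on bounded-degree graphs with $M=2^{\Omega(n)}$ and $d=\Omega(n)$, for which $I(A:C)=I(A:C|B)=0$ for every partition with $A$ and $C$ nonadjacent.

(3) There is a family of outputs of constant-depth classical circuits on a ring of $n=2k$ bits with the following property. A learner with $m$ whole samples and unlimited exact queries on fewer than $k$ sites achieves error below $1/2$ with probability at most $2^{m-k}$, on average over the family.
\end{theorem}

\begin{proof}
(1) Two strings in $\ker H_Z$ that agree on $B$ differ by $u+u'$, with $u$ supported on $A$ and $u'$ on $C$. No check meets both sets, so $H_Zu=0$. Since $u$ has weight below $d$, it lies in the row space of $H_X$, and adding it does not change $p_\pi$. Given $x_B$, the string $x_A$ is therefore uniform on a fixed coset and independent of $x_C$.

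All code states have the same marginals on fewer than $d$ sites, so the queries reveal nothing about $\pi$. A sample of $p_\pi$ can be made from a sample of $\pi$. Mapping each string to its coset turns an estimate of $p_\pi$ into an estimate of $\pi$ with no larger error. Estimating a distribution on $M\ge2$ points with expected $\ell_1$ error $\epsilon\le c$ requires $cM/\epsilon^2$ samples \cite{HJW}. Ref.~\cite{KLV} uses the same reduction for mixtures.

(2) Take quantum LDPC codes with $k,d=\Omega(n)$ \cite{PK}. Join two qubits if they share a check. Add the edges of a bounded-degree expander in which any two disjoint sets of at least $d$ vertices are adjacent. If $A$ and $C$ are nonadjacent, then one of them, say $A$, has fewer than $d$ sites, and the CMI vanishes by (1).

For independence, write $\chi_u(x)=(-1)^{u\cdot x}$, and let $u,u'$ be supported on $A,C$. For any $z$, $\E\chi_z=0$ unless $H_Xz=0$. Also, $H_X(u+u')=0$ if and only if $H_Xu=H_Xu'=0$. When $H_Xu=0$, the vector $u$ lies in the row space of $H_Z$, so $\chi_u=1$ on the support of $p_\pi$. In all cases $\E\chi_{u+u'}=\E\chi_u\,\E\chi_{u'}$.

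(3) We use the hidden parities of Ref.~\cite{Kumar}. Split the ring into $k$ adjacent pairs and let $S$ contain one bit from each pair. Let $p_S=2^{-n}(1+\chi_S)$. To prepare it, put $r_i\oplus r_{i+1}$ on the $i$th chosen bit, with independent uniform $r_i$ and indices modulo $k$, and make the other bits uniform. All marginals on fewer than $k$ sites are uniform.

Since $\|p_S-p_{S'}\|_1=1$ for $S\ne S'$, an output is successful for at most one $S$. If the $m$ samples were uniform strings, the success probabilities would thus sum to at most $1$ over $S$. Under $p_S$, every list of samples is at most $2^m$ times as likely as under the uniform law. Dividing by the $2^k$ choices of $S$ gives the claim.
\end{proof}

\section{Local SQ hardness with a single sector}

In this appendix a query is specified by a polynomial-size circuit, and the sites that it reads need not be close to each other.

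\begin{theorem}\label{thm:np}
Fix $c<1/2$. There is a class of distributions on square lattices, with a fixed alphabet, with the following properties.

(1) Each $p$ is uniform on the solutions of constraints of bounded range, and is the output of a constant-depth circuit acting on a product state. For every partition with $\mathrm{dist}(A,C)$ above a constant, $I(A:C)=I(A:C|B)=0$. Also, $p$ is the unique distribution of maximum entropy with its local marginals.

(2) Each $p$ is learnable in polynomial time from local SQ and one whole sample.

(3) Suppose a polynomial-time algorithm, given the constraints and $n^c$-local SQ with inverse-polynomial tolerance, outputs a sampler with $\|\hat p-p\|_1\le1$ with probability at least $2/3$, for every $p$ in the class. Then $\mathsf{NP}=\mathsf{RP}$.
\end{theorem}

The proof combines the hardness of equations over a nonabelian group \cite{GR} with the hiding of group products by random conjugating factors \cite{Kilian}.

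\begin{proof}
\emph{Step 1: equations over $S_3$.} Start from a Boolean circuit with $N$ gates, each an AND or a NOT. We express it by linear equations modulo $3$ in $0/1$ variables. A NOT gate becomes $a+a'\equiv1$, and acceptance becomes $a\equiv1$ for the output bit. The gate $z=a\wedge a'$ becomes
\begin{equation}
a+a'+2f+z\equiv0,\qquad z+f+f'\equiv1,
\end{equation}
with new variables $f,f'$. For each $(a,a')$ this has exactly one solution, in which $z=a\wedge a'$ and $f=a\oplus a'$.

Let $e$ be the identity of $S_3$, $s$ a transposition and $t$ a $3$-cycle. Represent a bit $a$ by $g=s^a$. The equation $gs=sg$ forces $g$ to have this form, and then $gtgt^{-1}=t^a$. Each linear equation thus becomes a word equation of bounded length. Introducing variables for constants and partial products, we obtain $O(N)$ equations of the forms $uv=w$ and $u=\text{constant}$. Their solutions are in bijection with the satisfying assignments.

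\emph{Step 2: a coarse grid.} We put at most one variable on each edge of a square grid, with edges oriented rightwards and upwards. Each plaquette carries at most three equations of the form
\begin{equation}\label{eq:plaq}
(\text{bottom})(\text{right})=(\text{left})(\text{top}),
\end{equation}
where each factor is either the variable on that side or a constant. Setting two factors to $e$ gives the copying equations left $=$ right, bottom $=$ top, bottom $=$ left and right $=$ top.

Give each original variable a row, along which it is copied. Give each occurrence of a variable a column, along which it is copied, and impose bottom $=$ left where this column crosses the row of the variable. Give each equation $uv=w$ a further row, and make its three columns consecutive, in the order $w,u,v$. In that row impose right $=$ top in column $w$, bottom $=$ left in column $v$, and $(\text{bottom})(\text{right})=(\text{left})\,e$ in column $u$. An equation $u=\text{constant}$ needs one plaquette in a row of its own. The grid has side $O(N)$, and the solutions are still in bijection with the satisfying assignments.

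\emph{Step 3: a fine grid.} Replace each variable by a path of $\ell$ edges along its coarse edge. Replace each equation \eqref{eq:plaq} by its own $\ell\times\ell$ grid covering the plaquette, glued to the paths of its variables. A side whose factor is a constant $g$ belongs to this grid alone, and its edges are frozen to $g,e,\dots,e$. A vertex is \emph{pinned} if it is a coarse vertex or lies on a frozen side, and is \emph{free} otherwise.

A configuration assigns an element of $S_3$ to each unfrozen edge. It is \emph{flat} if Eq.~\eqref{eq:plaq} holds on every unit square. The lattice site $(i,j)$ stores the edges, in all layers, that leave $(i,j)$ rightwards or upwards. The alphabet is bounded and $n=O(N^2\ell^2)$. Since $c<1/2$, we can take $\ell=\poly(N)$ with $n^c<\ell$.

A gauge transformation sends $x_{uu'}$ to $\gamma_u^{-1}x_{uu'}\gamma_{u'}$, with $\gamma=e$ at pinned vertices. In a flat configuration, the products along the paths solve the coarse equations. Conversely every solution arises in this way, because boundary values with trivial holonomy extend to a flat configuration of a square grid. Two flat configurations with the same products are gauge equivalent. Indeed, a gauge transformation makes them agree on every path. They then agree on the boundary of each grid, which is simply connected, so a transformation in its interior makes them equal.

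Our class consists of the uniform distributions $p$ on flat configurations, for circuits with exactly one satisfying assignment. Such a $p$ is the law of a uniformly random gauge transformation of one configuration. Each edge then depends only on the independent variables $\gamma$ at its endpoints. This gives the constant-depth circuit and $I(A:C)=0$. The CMI vanishes because $p$ is uniform on the solutions of local constraints. Any distribution with the same local marginals is supported on flat configurations, so $p$ uniquely maximizes the entropy. This proves (1), and (2) follows from Theorem~\ref{thm:lattice}.

\emph{Step 4: simulating the queries.} Let $S$ be a set of fewer than $\ell$ sites. There are residues $i_0,j_0$ modulo $\ell$ such that no site of $S$ has $i\equiv i_0$ or $j\equiv j_0$. Delete the horizontal edges leaving columns $i\equiv i_0$ and the vertical edges leaving rows $j\equiv j_0$. No edge stored in $S$ is deleted.

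What remains splits into cells, each containing one coarse vertex $o$. A cell is a union of rectangular grids with a corner at $o$, glued along segments that start at $o$. For a flat configuration, the holonomy $\varphi(u)$ from $o$ to a vertex $u$ of the cell is therefore well defined, and $x_{uu'}=\varphi(u)^{-1}\varphi(u')$. At a pinned vertex, $\varphi$ is determined by the frozen edges joining it to $o$. At a free vertex, a gauge transformation sends $\varphi(u)$ to $\varphi(u)\gamma_u$. Under $p$, the values at all free vertices are thus independent and uniform. This samples $p_S$ in polynomial time without using the satisfying assignment.

Now take a circuit with at most one satisfying assignment. Run the learner for its allotted time, answering each query by an empirical mean from this procedure. Draw one string from its output, and accept if the string is flat. If the circuit is unsatisfiable, no flat configuration exists. If it is satisfiable, all answers are within tolerance with high probability, and we accept with probability at least $1/4$. By the theorem of Valiant and Vazirani \cite{VV}, such an algorithm implies $\mathsf{NP}=\mathsf{RP}$.
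\end{proof}

\section{Hardness of learning the likelihood}

We assume decisional Diffie--Hellman (DDH) in the following form. There is an efficiently generated family of groups $\mathbb G=\langle g\rangle$ of known prime order $Q$, with unique encodings and efficient multiplication and membership testing. Given the public parameters $(\mathbb G,g,h)$, where $h$ is uniform in $\mathbb G$, no probabilistic polynomial-time algorithm distinguishes $(g^a,h^a)$, with $a$ uniform, from a uniform pair with non-negligible advantage.

A \emph{likelihood model} is a circuit that computes a function $\hat q\ge0$ with $\sum_y\hat q(y)\le1$. This includes autoregressive networks with any ordering.

\begin{theorem}\label{thm:ddh}
The public parameters efficiently determine two distributions $p_0,p_1$ with disjoint supports on a cylinder of $n$ sites, with $q=32$, such that:

(1) $I(A:C|B)=0$ for every partition in which $A$ and $C$ are nonadjacent and $A$ avoids at least two rows.

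(2) Each $p_b$ has a $(1,1/(144n^2),0)$ source on single-site blocks. Hence a sampler for it is learnable in polynomial time from local SQ and one whole sample.

(3) Each $p_b$ has an exact likelihood model of polynomial size.

(4) Assume DDH. Let $\mathcal N$ be a classical channel that is computable in polynomial time from the public parameters, and let $b$ be a uniform bit. Every polynomial-time algorithm that receives the public parameters and samples of $\mathcal N(p_b)$, and outputs a likelihood model, satisfies Eq.~\eqref{eq:plateau}. Both sides are averaged over the public parameters.
\end{theorem}

If one channel undoes $\mathcal N$ on both $p_0$ and $p_1$ with error $o(1)$, the lower bound in (4) is $\log2-o(1)$, by Fano's inequality.

The distinction between learning a sampler and learning a likelihood is due to Kearns \emph{et al.}~\cite{Kearns}. Arnon \emph{et al.}~\cite{Arnon} show that sequential samplers with little private memory cannot generate fresh ciphertexts, and the argument for (4) is of the same kind. Risteski and Vuong \cite{RV} give cryptographic Ising models for which even a sampler is hard to learn. What we add is a lattice realization with properties (1) and (2). It uses a cyclic version of the Feynman--Kitaev clock \cite{KSV}.

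\begin{proof}
\emph{Construction.} Let $\mathcal C_b=\{(g^a,h^ag^b):a\in\mathbb Z_Q\}$ be the set of ElGamal encryptions of $g^b$. The two sets are disjoint. Choose $\lambda=\lceil\log_2Q\rceil$. A register of $W$ bits holds a string $r\in\{0,1\}^\lambda$, a ciphertext $c$ and work bits. Let $Z_b$ be the set of contents $(r,c,0)$ with $c\in\mathcal C_b$.

One \emph{period} of computation first flips each bit of $r$ according to a coin. It then maps $(r,c,0)$ to $(r,c\cdot(g^r,h^r),0)$. This map and its inverse are efficiently computable, so it has a reversible circuit of polynomial size \cite{Bennett}.

Using swaps and identities, arrange the period into an even number, at least six, of sweeps of alternating direction. In each sweep the gate at position $i\in\{1,\dots,W-2\}$ acts on bits $i,i+1,i+2$. The first sweep performs the flips. Every gate has a coin, which it ignores unless it flips a bit of $r$. Place the sweeps as the rows of a cylinder that is periodic in time, and number the $n$ gates $0,\dots,n-1$ in order. Consecutive gates are adjacent sites, and so are consecutive gates acting on the same bit.

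A \emph{run} is a sequence of register contents $(z_t)_{t\in\mathbb Z}$ and coins, with $z_0\in Z_b$, in which gate $t\bmod n$ takes $z_t$ to $z_{t+1}$. The set $Z_b^t$ of possible values of $z_t$ depends only on $t\bmod n$. For either value of its coin, gate $t$ is a permutation of $\{0,1\}^W$ that maps $Z_b^t$ onto $Z_b^{t+1}$.

The \emph{snapshot} at time $\tau$ records the last $n$ steps. For $\tau-n\le t<\tau$, site $t\bmod n$ stores the three input bits of that gate, its coin, and the clock bit $\lfloor t/n\rfloor\bmod2$. Snapshots are in bijection with triples consisting of $\tau\bmod2n$, the content $z_{\tau-n}\in Z_b^{\tau}$, and $n$ coins. Let $\Omega_b$ be the set of snapshots, and let $p_b$ be uniform on it. Since $Z_0$ and $Z_1$ are disjoint, so are $\Omega_0$ and $\Omega_1$.

Say that there is a \emph{wall} between sites $j$ and $j+1$ if their clock bits differ, and between $n-1$ and $0$ if their clock bits agree. A configuration lies in $\Omega_b$ exactly when the following hold.
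\begin{enumerate}
\item[(a)] It has exactly one wall.
\item[(b)] For consecutive gates $j,j'$ on a given bit, the output of $j$ equals the input of $j'$ on that bit, unless the wall lies between them. Given (a), the clock bits of $j$ and $j'$ determine whether it does.
\item[(c)] The segment of computation defined by (a) and (b) has $z_t\in Z_b^t$ at one time $t$, and hence at all times.
\end{enumerate}

\emph{Proof of (1).} Since $p_b$ is uniform, it suffices to show the following. If $x,x'\in\Omega_b$ agree on $B$, then the configuration $x''$ that equals $x'$ on $A$ and $x$ elsewhere lies in $\Omega_b$.

Consider a maximal cyclic interval of gate numbers contained in $A$, together with its two neighbors, which lie in $B$. The neighbors fix the parity of the number of walls in this interval. Each of $x,x'$ has one wall in total, so they have equally many in the interval. Hence $x''$ satisfies (a). Each condition in (b) involves two adjacent sites, on which $x''$ agrees with $x$ or with $x'$. Finally, one of the two rows that avoid $A$ has no wall in its interior. This row determines the register at the start of its sweep, and is the same in $x$ and $x''$. So (c) holds.

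\emph{Proof of (2).} Let $K_j$ be the conditional expectation under $p_b$ given all sites except $j$. Since $p_b$ is uniform, $K_j$ is an orthogonal projector on the span of $\Omega_b$. Let $h_j$ equal $1-K_j$ on this span and $1$ on its orthogonal complement. Then $h_j$ changes only site $j$, and $\sum_jh_j$ has the zero-energy ground state $\sum_x\sqrt{p_b(x)}|x\rangle$. It remains to prove that
\begin{equation}\label{eq:poinc}
\mathrm{Var}(f)\le144\,n^2\,\mathcal E(f),\qquad\mathcal E(f)=\sum_j\E(f-K_jf)^2 ,
\end{equation}
for every real function $f$ on $\Omega_b$.

Consider the chain $x^0,x^1,\dots$ that advances the run by one gate with a fresh coin. It preserves $p_b$ and changes one site at each step. If that site is $j$, the increment of $f$ equals the increment of $f-K_jf$. In stationarity, the mean square increment is therefore at most $4\mathcal E(f)$. For $u$ uniform in $\{4n,\dots,6n-1\}$, the triangle inequality gives $\E(f(x^0)-f(x^u))^2\le144n^2\mathcal E(f)$.

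Now fix $x^0$ and $u$. The first $u-n$ steps contain two complete periods. In these periods $r$ takes independent uniform values $r_1,r_2$, and the exponent of the ciphertext increases by $r_1+r_2$. Given $r_2$, each residue of this sum has probability at least $\lfloor2^\lambda/Q\rfloor2^{-\lambda}\ge1/(2Q)$. So the law of the register is then at least half of the uniform law, and later steps preserve this bound. The last $n$ coins are fresh, and the choice of $u$ makes the final time uniform modulo $2n$. Hence, given $x^0$, the law of $x^u$ is at least $p_b/2$. It follows that $\E(f(x^0)-f(x^u))^2\ge\mathrm{Var}(f)$, which proves Eq.~\eqref{eq:poinc}. Learnability follows from (1) and Corollary~\ref{cor:sq}.

\emph{Proof of (3).} A circuit that contains $\log_gh$ can test membership in $\mathcal C_b$, and so can check (a)--(c). On $\Omega_b$ the probability is $(2n\,Q\,2^{\lambda+n})^{-1}$.

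\emph{Proof of (4).} Let $\mathcal Y$ be the output space of $\mathcal N$, and put $q'=\max\{\hat q,2^{-n}/|\mathcal Y|\}$. Then $-\log q'\le-\log\hat q$ and $\sum_yq'(y)\le1+2^{-n}$. The loss $-\log q'$ is efficiently computable and lies in $[0,\poly(n)]$. Let $L_{bb'}$ be its expectation when the model is trained on $\mathcal N(p_b)$ and tested on a fresh sample of $\mathcal N(p_{b'})$.

Training can be simulated from the public parameters for either $b$. A uniform element of $\mathcal C_{b'}$ can be turned into a sample of $p_{b'}$ without knowing $b'$: choose $r$ and the coins uniformly, and run for a uniform number of steps in $\{n,\dots,3n-1\}$. Under DDH, uniform elements of $\mathcal C_0$ and of $\mathcal C_1$ are both indistinguishable from a uniform pair. A test that accepts with probability proportional to the loss therefore has negligible advantage, so $|L_{b0}-L_{b1}|=o(1)$.

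Let $\bar p=\frac12\mathcal N(p_0)+\frac12\mathcal N(p_1)$, and let $S$ denote Shannon entropy. Nonnegativity of relative entropy gives
\begin{equation}
L_{bb}\ge\tfrac12(L_{b0}+L_{b1})-o(1)\ge\E\,S(\bar p)-o(1).
\end{equation}
Subtract $\E\,S(\mathcal N(p_b))$ and average over $b$. The left side is then at most the expected relative entropy in Eq.~\eqref{eq:plateau}, and the right side is $I(b:y)-o(1)$.
\end{proof}

\end{document}
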